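# A short convergence proof for Felkel's second order minimization method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Felkel's method performs three consecutive linesearches along directions taken from a truncated Lanczos decomposition. We give a short proof of its convergence theorem. For a $C^2$ objective with compact level set, and with sufficiently accurate smallest Ritz values, every accumulation point satisfies the second order necessary conditions. This holds surely if the Lanczos process starts from the gradient, and with probability one if random restarts are used. The proof passes to a limit of the Ritz vectors and applies one linesearch lemma three times.

The bound constrained theorem follows by an elementary argument. It requires strict complementarity, a small positive tolerance, the usual decrease test along the projected path, and nonincreasing function values. The last condition is used but not assumed in the original, and an example shows that the theorem is false without it.

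**Key words**

Second order necessary conditions, negative curvature, Ritz vectors, linesearch, bound constraints, gradient projection

## 1 Introduction

The problem studied here is

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in\Omega=\{x\in\mathbb R^n: l\le x\le u\}, \tag{BCP}$$

where $l_i<u_i$ and infinite bounds are allowed. The function $f$ is $C^2$ on an open set $\mathcal D\supset\Omega$, and the starting point $x^0\in\Omega$ is such that

$$\mathcal L=\{x\in\Omega: f(x)\le f(x^0)\}$$

is compact. For unconstrained problems $\Omega$ is replaced by $\mathcal D$.

Building on Heinrich [Hei85], Felkel [Fel98] proposed an unconstrained algorithm (UCA) and a bound constrained extension (BCA). His analysis of (UCA) assumes $f\in C^3$ and uses forcing functions, a steplength theorem from [OR70], and six lemmas. His analysis of (BCA) adds an identification theorem of Calamai and Moré [CM87]. We know of no other proof for these algorithms. The closest short argument is that of Curtis and Robinson [CR19, Theorem 1]. Their method uses fixed steplengths derived from Lipschitz constants and recomputes the gradient between its two steps, so their result does not cover (UCA).

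Section 2 proves the central result, Theorem 2.1 of [Fel98], for $f\in C^2$. We take limits before examining the directions. In the limit the first two directions vanish, so all three linesearches start at the same point, and no estimates for the individual directions are needed. Lemmas 2.1 and 2.2 replace the whole original argument, which treats every Lanczos process as started from the gradient. Lemma 2.3 adds the random restarts.

Section 3 proves the bound constrained result, Theorem 3.1 of [Fel98], without an identification theorem. We state three premises that the original proof uses tacitly:

- the function values do not increase;
- the gradient steps use the decrease test of [CM87];
- the tolerance is small enough that Lanczos steps release no bound.

Section 4 shows that the descent premise cannot be omitted, and that random restarts permit only an almost sure statement.

The individual techniques are classical. Passing to the limit through the stages of an iteration is the idea of Zangwill's convergence theory [Zan69]. The rejected trial step argument is standard for backtracking [Ber99], and Taylor arguments along negative curvature directions appear in [MS79] and [GLRT00]. Section 3 follows the identification pattern of [CM87] and counts gradient steps by their decrease, as in [BGM25]. No theorem from these works is used.

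**Notation**

Vectors in a sequence carry superscripts, $\|\cdot\|$ is the Euclidean norm, and $\lambda_{\min}$ is the smallest eigenvalue. For an index set $\mathcal J$, the corresponding subvector of the gradient is $\nabla_{\mathcal J}f$ and the principal submatrix of the Hessian is $\nabla^2_{\mathcal J}f$. As in [Fel98], the convergence theorems concern infinite sequences in exact arithmetic.

## 2 Unconstrained problems

### 2.1 Outline of the algorithm

Only the acceptance tests of the linesearches matter. Fix $\beta_1,\delta_1\in(0,1)$, $0<\delta_2<\delta_3<1$ and $\zeta<0$.

A *search from $y$ along $p$* returns a point $\bar y=y+\sigma p$. Both linesearches require $\nabla f(y)^Tp\le0$, so $p$ is first replaced by $-p$ if necessary. Trial points outside $\mathcal D$ are rejected. Put

$$a=|\nabla f(y)^Tp|,\qquad b=p^T\nabla^2f(y)p,\qquad \Delta(\sigma)=f(y)-f(y+\sigma p).$$

**(LSA1)** is used if $b\ge0$. If $a=0$, then $\sigma=0$. Otherwise it backtracks from $\sigma_0=\min\{1,a/b\}$, where $a/0=\infty$. The result $\sigma\in(0,\sigma_0]$ satisfies

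$$\Delta(\sigma)\ge\delta_1\sigma a, \tag{1}$$

and either $\sigma=\sigma_0$ or the step $\sigma/\beta_1$ fails this test.

**(LSA2)** is used if $b<0$. It returns $\sigma>0$ with

$$\delta_2C(\sigma)\le\Delta(\sigma)\le\delta_3C(\sigma),\qquad C(\sigma)=\sigma a+\tfrac12\sigma^2|b|+|\zeta|\,\|\sigma p\|^3. \tag{2}$$

This is test (12) of [Fel98], written for a direction that is not normalized.

**Algorithm 2.1 (UCA)** *Let $\rho>0$, $\epsilon\ge0$ and $g^k=\nabla f(x^k)$. For $k=0,1,\dots$ do the following.*

**Step 1** *Run a truncated Lanczos process for $\nabla^2f(x^k)$ from a unit vector $q^k$. It gives Ritz values $\lambda_1^k\le\dots\le\lambda_\nu^k$ and Ritz vectors $s_1^k,\dots,s_\nu^k$, where $\nu\le n$ may depend on $k$. If $\|g^k\|>\epsilon$, or if $k=0$ and $g^0\neq0$, use $q^k=-g^k/\|g^k\|$. Otherwise draw $q^k$ at random, and stop if $\lambda_1^k\ge0$.*

**Step 2** *With $\mathcal N_-=\{i:\lambda_i^k<0\}$ and $\gamma_i^k=(s_i^k)^Tg^k$, put*

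$$d^k=-\sum_{i\notin\mathcal N_-}\frac{\gamma_i^k}{\max\{\lambda_i^k,\rho\}}\,s_i^k,\qquad r^k=-\sum_{i\in\mathcal N_-}\gamma_i^ks_i^k,\qquad z^k=s_1^k,$$

*except that $r^k=0$ if $|\mathcal N_-|\le1$, and $z^k=0$ if $\mathcal N_-=\emptyset$.*

**Step 3** *Search from $x^k$ along $d^k$ to get $x_d^k$, from $x_d^k$ along $r^k$ to get $x_r^k$, and from $x_r^k$ along $z^k$ to get $x^{k+1}$.* ∎

We use three properties of the Lanczos process, all immediate from its definition: the $s_i^k$ are orthonormal, their span contains $q^k$, and $\lambda_i^k=(s_i^k)^T\nabla^2f(x^k)s_i^k$.

Random start vectors are drawn independently of the past, from a fixed distribution on the unit sphere that is not concentrated on a proper subspace. An iteration has a *gradient start* if $g^k$ is a multiple of $q^k$. For $\epsilon=0$ every iteration has one.

Felkel assumes that the smallest eigenvalue is approximated sufficiently well. His proof uses this in the form $\min\{\lambda_1^k,0\}=\min\{\lambda_{\min}(\nabla^2f(x^k)),0\}$. We need only the weaker condition

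$$\min\{\lambda_1^k,0\}\le\theta\,\lambda_{\min}(\nabla^2f(x^k))+o(1)\qquad\text{for some fixed }\theta>0. \tag{E}$$

### 2.2 Convergence analysis

**Lemma 2.1** *Let $y^k\to y\in\mathcal D$ and $p^k\to p$. Let $\bar y^k$ result from a search from $y^k$ along $p^k$, and suppose $\Delta_k=f(y^k)-f(\bar y^k)\to0$. Then*

$$\nabla f(y)^Tp=0\qquad\text{and}\qquad p^T\nabla^2f(y)p\ge0.$$

*If $p=0$, then also $\bar y^k\to y$.*

**Proof:** The distance $\|\bar y^k-y^k\|$ is at most $\|p^k\|$ under (LSA1). By (2) it is at most $(\Delta_k/(\delta_2|\zeta|))^{1/3}$ under (LSA2). This settles the case $p=0$.

Let $p\ne0$. Passing to a subsequence, assume that all searches use the same rule and the same sign, which we absorb into $p^k$ and $p$. Write $a_k,b_k,\sigma_k$ for their data. Then $a_k\to a=-\nabla f(y)^Tp$ and $b_k\to b=p^T\nabla^2f(y)p$.

*Case 1: (LSA1).* Here $b\ge0$. Suppose $a>0$. The initial steps are then bounded away from zero, while (1) gives $\sigma_k\to0$. So for large $k$ the step $t_k=\sigma_k/\beta_1$ fails the test:

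$$\frac{f(y^k)-f(y^k+t_kp^k)}{t_k}<\delta_1a_k .$$

By the mean value theorem the left side tends to $a$. Hence $a\le\delta_1a$, a contradiction.

*Case 2: (LSA2).* The distance bound gives $\sigma_k\to0$. Put $m_k=\sigma_ka_k+\frac12\sigma_k^2|b_k|$. Taylor's formula and (2) give

$$m_k+o(\sigma_k^2)=\Delta_k\le\delta_3m_k+O(\sigma_k^3).$$

Since $\delta_3<1$, it follows that $m_k/\sigma_k^2=a_k/\sigma_k+|b_k|/2\to0$. Hence $a=b=0$. ∎

**Lemma 2.2** *Let $(x^k)$ be generated by Steps 2 and 3, with arbitrary Lanczos start vectors $q^k$, and remain in a compact subset of $\mathcal D$. Then*

$$(q^k)^Tg^k\to0\qquad\text{and}\qquad\min\{\lambda_1^k,0\}\to0. \tag{3}$$

**Proof:** We have $f(x^k)\ge f(x_d^k)\ge f(x_r^k)\ge f(x^{k+1})$, and $f(x^k)$ is bounded below. So the decrease in each of the three searches tends to zero.

It suffices to find, in any subsequence, a further subsequence on which (3) holds. Choose one on which $\nu$ and $\mathcal N_-$ are constant, $x^k\to x$, and $s_i^k\to s_i$ for all $i$. With $g=\nabla f(x)$,

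$$\gamma_i^k\to\gamma_i=s_i^Tg,\qquad \lambda_i^k\to\lambda_i=s_i^T\nabla^2f(x)s_i .$$

Hence the three directions have limits $d,r,z$. Apply Lemma 2.1 to each in turn.

a) The first search gives $0=-g^Td=\sum_{i\notin\mathcal N_-}\gamma_i^2/\max\{\lambda_i,\rho\}$. So $\gamma_i=0$ for $i\notin\mathcal N_-$. Thus $d=0$, and $x_d^k\to x$.

b) If $|\mathcal N_-|\ge2$, the second search gives $0=-g^Tr=\sum_{i\in\mathcal N_-}\gamma_i^2$. So $r=0$ in every case, and $x_r^k\to x$.

c) If $\mathcal N_-\ne\emptyset$, then $z=s_1$, and the third search gives $\gamma_1=0$ and $\lambda_1\ge0$.

Whatever the size of $\mathcal N_-$, all $\gamma_i$ vanish and $\lambda_1\ge0$. Since $q^k$ is a unit vector in the span of the $s_i^k$, we have $|(q^k)^Tg^k|^2\le\sum_i(\gamma_i^k)^2\to0$. ∎

For gradient starts $|(q^k)^Tg^k|=\|g^k\|$, so (3) already gives $g^k\to0$. The next lemma is needed only for random starts.

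**Lemma 2.3** *With probability one, $(q^k)^Tg^k\to0$ implies $g^k\to0$.*

**Proof:** For a random start $q$, the matrix $\mathbb E[qq^T]$ is positive definite. Let $2c$ be its smallest eigenvalue. For a unit vector $v$, the variable $(q^Tv)^2\in[0,1]$ has mean at least $2c$, so it is at least $c$ with probability at least $c$.

Call iteration $k$ *good* if $|(q^k)^Tg^k|^2\ge c\|g^k\|^2$. As $g^k$ is known before $q^k$ is chosen, each iteration is good with conditional probability at least $c$.

Fix a rational $\eta>0$ and an integer $m$, and consider the iterations $k\ge m$ with $\|g^k\|\ge\eta$. The probability that there are at least $j$ of them and none of the first $j$ is good is at most $(1-c)^j$. Let $j\to\infty$ and take the union over $\eta$ and $m$. Almost surely, if $\|g^k\|\ge\eta$ infinitely often, then $|(q^k)^Tg^k|^2\ge c\eta^2$ infinitely often. ∎

**Theorem 2.1** *Let $f\in C^2(\mathcal D)$ with $\mathcal D$ open, let $\mathcal L$ be compact, and let (UCA) generate an infinite sequence $(x^k)$. Then the sequence has accumulation points, and:*

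*(i) All accumulation points $x^*$ satisfy $\nabla f(x^*)=0$. This holds surely if every iteration has a gradient start, in particular if $\epsilon=0$, and with probability one in general.*

*(ii) If (E) holds, then $\nabla^2f(x^*)$ is positive semidefinite at every accumulation point $x^*$.*

**Proof:** The iterates lie in the compact set $\mathcal L$, so accumulation points exist and Lemma 2.2 applies. The first limit in (3) gives $g^k\to0$, directly for gradient starts and by Lemma 2.3 otherwise. The second limit and (E) give $\liminf\lambda_{\min}(\nabla^2f(x^k))\ge0$. Both claims follow by continuity. ∎

## 3 Bound constrained problems

Let $P_\Omega$ be the projection onto the box. The continuous function

$$\chi(x)=\|x-P_\Omega(x-\nabla f(x))\|$$

vanishes exactly at the stationary points of (BCP).

Let $\mathcal A(x)$ be the set of variables at a bound and $\mathcal F(x)$ its complement. The binding set $\mathcal B(x)\subset\mathcal A(x)$ consists of the $i$ with $x_i=l_i$, $\partial_if(x)\ge0$ or with $x_i=u_i$, $\partial_if(x)\le0$. Its complement is $\tilde{\mathcal F}(x)$. Binding variables contribute nothing to $\chi$, so

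$$\mathcal A(x)=\mathcal B(x)\quad\Longrightarrow\quad\chi(x)\le\|\nabla_{\mathcal F(x)}f(x)\|. \tag{4}$$

Strict complementarity at a stationary point means

$$\partial_if(x)>0\ \text{ if }x_i=l_i,\qquad\partial_if(x)<0\ \text{ if }x_i=u_i. \tag{5}$$

(The two signs are interchanged in formula (60) of [Fel98].)

### 3.1 Outline of the algorithm

**Algorithm 3.1 (BCA)** *Each iteration moves from $x=x^k$ by one of two kinds of step.*

**Gradient step** *Let $g=\nabla f(x)$ and $x(t)=P_\Omega(x-tg)$. The initial direction $p$ of this path is $-g$ with its binding components set to zero. Compute $a=\|p\|^2$ and $b=p^T\nabla^2f(x)p$. Choose $\sigma$ by (LSA1) or (LSA2), with $\Delta(\sigma)=f(x)-f(x(\sigma))$ and with the term $\sigma a$ in (1) and (2) read as*

$$\ell(\sigma)=g^T(x-x(\sigma)).$$

*Set $x^{k+1}=x(\sigma)$.*

**Face step** *Perform one iteration of (UCA) in a set $\mathcal J$ of variables, keeping the others fixed, and project the result onto $\Omega$.* ∎

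Up to the first breakpoint of the path, $\ell(\sigma)=\sigma a$. The tests beyond it are not written out in [Fel98]. We use $\ell$ because it is the measure of decrease in [CM87], on which the original proof relies.

Of the switching rules, with tolerance $\epsilon>0$, we need only three consequences. The step numbers refer to Algorithm 3.1 of [Fel98].

**(S1)** A gradient step is taken only if $\mathcal A(x^k)\ne\mathcal B(x^k)$ (Step 1).

**(S2)** If $\chi(x^k)\le\epsilon$, the algorithm stops or takes a face step with $\mathcal J=\tilde{\mathcal F}(x^k)$ and a random start (Step 11). Every other face step has $\mathcal J=\mathcal F(x^k)$ and a gradient start.

**(S3)** Suppose a face step reaches $x^k$ without being altered by the projection. If $\|\nabla_{\mathcal J}f(x^k)\|\le\epsilon<\chi(x^k)$ and $\mathcal A(x^k)\neq\mathcal B(x^k)$, then a gradient step follows (Steps 9, 10 and 1).

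Lemma 2.3 holds along the face steps with $g^k=\nabla_{\mathcal J}f(x^k)$. There is one start distribution for each dimension up to $n$, and we take the smallest of their constants $c$.

### 3.2 Convergence analysis

Throughout this subsection, (5) is assumed at every stationary point in $\mathcal L$.

**Lemma 3.1** *There is $\epsilon_0>0$ such that $\chi(x)>\epsilon_0$ whenever $x\in\mathcal L$ and $\mathcal A(x)\ne\mathcal B(x)$.*

**Proof:** Otherwise there are such points $y^j$ with $\chi(y^j)\to0$. On a subsequence they converge to a stationary point $y\in\mathcal L$, and the same bound is active but not binding. Say $y_i^j=l_i$ and $\partial_if(y^j)<0$. Then $y_i=l_i$ and $\partial_if(y)\le0$, contrary to (5). Upper bounds are symmetric. ∎

**Lemma 3.2** *There is $\kappa>0$ such that every gradient step of (BCA) from a point $x\in\mathcal L$ decreases $f$ by at least $\kappa$.*

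**Proof:** By (S1) and Lemma 3.1, $\chi(x)>\epsilon_0$. For $g_i\ne0$, let $w_i\in[0,\infty]$ be the distance from $x_i$ to the bound in the direction $-g_i$. Then

$$\ell(t)=\sum_{g_i\neq0}|g_i|\min\{t|g_i|,w_i\}\ \ge\ t\sum_{g_i\neq0}\min\{|g_i|,w_i\}^2=t\chi(x)^2\ge t\epsilon_0^2\qquad(0\le t\le1),$$

and $\ell$ is nondecreasing on $[0,\infty)$. Since $\|x(t)-x\|\le t\|g\|$ and $\mathcal L$ is compact, both $\Delta(t)$ and $C(t)$ equal $\ell(t)+O(t^2)$, uniformly in $x$.

Hence there is $\tau\in(0,1]$, independent of $x$, such that every $t\in(0,\tau]$ passes test (1) and violates the upper inequality in (2). The initial step of (LSA1) is at least $1/M$, where $M\ge1$ bounds $\|\nabla^2f\|$ on $\mathcal L$. Under either rule, therefore, $\sigma\ge\tau'=\min\{\beta_1\tau,1/M\}$. The decrease is at least $\kappa=\min\{\delta_1,\delta_2\}\,\tau'\epsilon_0^2$. ∎

**Theorem 3.1** *Let $f\in C^2(\mathcal D)$, let $\mathcal L$ be compact, and let (5) hold at every stationary point in $\mathcal L$. Let $0<\epsilon\le\epsilon_0$, with $\epsilon_0$ from Lemma 3.1. Then the following holds with probability one, and surely if the random starts are replaced by gradient starts.*

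*Suppose that Algorithm 3.1 generates an infinite sequence with $f(x^{k+1})\le f(x^k)$ for all $k$, and that (E) holds for the reduced Hessians along the iterations with $\chi(x^k)\le\epsilon$. Then the sequence has accumulation points, and each accumulation point $x^*$ is stationary with $\nabla^2_{\tilde{\mathcal F}(x^*)}f(x^*)$ positive semidefinite.*

**Proof:** The iterates lie in $\mathcal L$, so accumulation points exist. By Lemma 3.2 there are only finitely many gradient steps.

By (S2) and Lemma 3.1, every face step has $\mathcal J=\mathcal F(x^k)$ and so releases no bound. Hence $\mathcal F(x^k)$ is eventually a fixed set $\mathcal F$. From then on the projection alters no point, since otherwise a new bound would become active. The remaining iterations are thus (UCA) iterations for a single function of the variables in $\mathcal F$. Lemmas 2.2 and 2.3 give

$$\nabla_{\mathcal F}f(x^k)\to0\qquad\text{and}\qquad\min\{\lambda_1^k,0\}\to0. \tag{6}$$

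(If $\mathcal F=\emptyset$, the assertions about these variables are void.)

For large $k$ we must have $\mathcal A(x^k)=\mathcal B(x^k)$, since otherwise Lemma 3.1, (6) and (S3) would force another gradient step. Now (4) gives $\chi(x^k)\to0$, so $x^*$ is stationary.

In particular $\chi(x^k)\le\epsilon$ for all large $k$. So (E) applies, and by (6) the matrix $\nabla^2_{\mathcal F}f(x^*)$ is positive semidefinite. Stationarity gives $\tilde{\mathcal F}(x^*)=\mathcal F(x^*)\subset\mathcal F$, which proves the last claim. ∎

**Remark 3.1** The descent premise can be enforced by a standard safeguard; compare [BGM25, Algorithm 2]. If a search within a face step returns an infeasible point, let $\bar\sigma$ be the largest feasible step.

If $\Delta(\bar\sigma)\ge0$, end the face step there, with a new active bound. Otherwise let (LSA1) backtrack from $\bar\sigma$, or let (LSA2) choose a solution of (2) in $(0,\bar\sigma)$. A solution exists because $\Delta/C$ tends to $1$ at zero and is negative at $\bar\sigma$.

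Then $f$ never increases, and a face step that activates no bound obeys the rules of Section 2.1. The proof above applies unchanged. ∎

## 4 Examples

These examples are not used in the proofs. They explain two qualifications in the statements.

### 4.1 The projection can destroy convergence

Let $\Omega=[0,\infty)$, $\rho\le1$ and $\epsilon<1$. Let $h$ be the polynomial of degree at most six with

$$h(-1)=-4,\qquad (h,h',h'')(0)=(1,-1,1),\qquad (h,h',h'')(1)=(0,2,1).$$

The function $f(x)=h(x)+x^3(x-1)^3(x+1)^2$ has the same data and compact level sets. Condition (5) holds because $0$ is not stationary, and the Lanczos process is exact in one dimension.

At $x^0=1$ a face step is taken with $d=-2$ and $a=b=4$. The step $\sigma=1$ is accepted, and its endpoint $-1$ is projected to $x^1=0$. The active set has changed and the bound is not binding, so a gradient step follows. It has $a=b=1$, accepts $\sigma=1$, and returns to $x^2=1$.

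The algorithm cycles between two points at which $\chi=1$. Thus Theorem 3.1 of [Fel98] is false without a descent premise.

### 4.2 Exceptional start vectors

Let $\epsilon>0$ and $0<8t_0^3\le\epsilon$. Let $t_0>t_1>\dots>0$ be the iterates that Steps 2 and 3 of (UCA) produce for the function $t^4$. Choose a bounded smooth $\psi$ with $\psi(t_0)=0$ and $0<(-1)^k\psi(t_k)<t_k^2$ for $k\ge1$. A sum of disjoint bumps with rapidly decreasing heights will do. Put

$$f(x)=x_1^4+x_2^4+x_3^4+x_4^4+\psi(x_1)(x_3^2-x_4^2),\qquad x^0=(t_0,t_0,0,0).$$

Then $x^1=(t_1,t_1,0,0)$. Suppose that every later start vector happens to be $(1,0,1,1)/\sqrt3$ and that three Lanczos steps are made.

At $x^k=(t_k,t_1,0,0)$ the Ritz vectors are the coordinate vectors $e_1,e_3,e_4$, up to sign. The smallest eigenvalue $-2|\psi(t_k)|$ is found exactly, so (E) holds and the algorithm does not stop. The first search leads to $(t_{k+1},t_1,0,0)$, and $r^k=0$. Because $\psi$ has changed sign, $z^k$ has slope zero and positive curvature there, so the third search does not move.

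The second coordinate remains $t_1$, and the limit is not stationary. Hence "with probability one" cannot be removed from Theorem 2.1(i).

## 5 Conclusion

The convergence of (UCA) rests on one fact: when the decrease in a search tends to zero, the limit direction has zero slope and nonnegative curvature. The first two directions then vanish, and the third supplies the remaining first order information and the sign of the smallest Ritz value. Under the premises of Theorem 3.1, (BCA) takes finitely many gradient steps and afterwards performs (UCA) iterations on one face. Forcing functions, third derivatives and outside convergence theorems are not needed.

## References

[Ber99] D.P. Bertsekas. *Nonlinear Programming.* Athena Scientific, 2nd edition, 1999.

[BGM25] E.G. Birgin, G.N. Grapiglia, and D.S. Marcondes. Active-set Newton-MR methods for nonconvex optimization problems with bound constraints. arXiv:2508.20967, 2025.

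[CM87] P.H. Calamai and J.J. Moré. Projected gradient methods for linearly constrained problems. *Math. Programming*, 39:93–116, 1987.

[CR19] F.E. Curtis and D.P. Robinson. Exploiting negative curvature in deterministic and stochastic optimization. *Math. Programming*, 176:69–94, 2019. arXiv:1703.00412.

[Fel98] R. Felkel. On a bound constrained optimization technique using second order information. Preprint, TU Darmstadt, 1998.

[GLRT00] N.I.M. Gould, S. Lucidi, M. Roma, and Ph.L. Toint. Exploiting negative curvature directions in linesearch methods for unconstrained optimization. *Optimization Methods and Software*, 14:75–98, 2000.

[Hei85] N. Heinrich. *Eine neue Modifikation des Newtonverfahrens für nichtrestringierte und linear restringierte Optimierungsprobleme mit Mehrfachinaktivierung im linear restringierten Fall.* PhD thesis, TH Darmstadt, 1985. Cited after [Fel98].

[MS79] J.J. Moré and D.C. Sorensen. On the use of directions of negative curvature in a modified Newton method. *Math. Programming*, 16:1–20, 1979.

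[OR70] J.M. Ortega and W.C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, 1970.

[Zan69] W.I. Zangwill. *Nonlinear Programming: A Unified Approach.* Prentice-Hall, 1969.
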